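# The Price of Site Fidelity in Collective Inference for Bird Migration

Claude

*Autonomous unpublished manuscript*

## Abstract

Migration routes can be inferred from weekly counts by finding the cheapest collection of paths that matches them. Nothing in this inference makes a bird end the year where it began. We ask how much the cost rises when every bird must do so, charging each flight its squared length in an arbitrary metric. For a year of $T$ weeks, the cost can rise by a factor arbitrarily close to $T-1$, even in the plane. However, if paths are divisible and no site ever holds less than $1/\rho$ of its annual mean, the factor is at most $6\rho$. This bound is independent of the geometry and the number of weeks, and is tight up to the constant. For whole birds we obtain a factor $O(\kappa\log^2T)$, provided each site always holds at least five birds and its count varies by a factor of at most $\kappa$. For arbitrary counts and divisible paths, changing each weekly distribution by at most $1/(k+1)$ in total variation reduces the factor to $k$, for any integer $k\ge1$. No smaller factor works for all $T$.

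## 1 Introduction

Sheldon, Elmohamed and Kozen [1] reconstruct the sample paths of many independent copies of a Markov chain from aggregate observations. In their application the states are map cells, the observations are weekly distributions of a bird species, and the transitions are Gaussian. The most probable reconstruction minimizes the total squared length of the flights. When the counts must be matched exactly, it is found by solving one transportation problem per week.

Their data fold all years into one, so the observations describe a cycle. The reconstructed paths need not. A flow can restore the distribution of the population after a year while leaving every individual far from where it started. Yet many real birds return to the same site each year, a behavior known as *site fidelity*. We therefore require each path to be a loop, and call the factor by which the optimal cost increases the *price of site fidelity*. When the price is large, the cheapest explanation of the counts depends heavily on birds that never come home.

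The obvious repair sends each bird home in the last week. That flight may be $T-1$ times as long as the others, and its length is squared, so the repair costs a factor of order $T$. We show that this loss is unavoidable in general, but that it requires sites which are nearly empty for part of the year. If every site keeps a share of its birds, the return flights can be spread over the whole year without changing any count.

Section 2 sets up the problem. Section 3 treats whole birds. If each site always has at least five birds and its peak count is at most $\kappa$ times its lowest, we find loops in time polynomial in the population size and $T$, at price $O(\kappa\log^2T)$. Section 4 treats divisible paths and proves the bound $6\rho$, where $\rho\le\kappa$ is the largest ratio of a site's mean count to its lowest. A species that vacates part of its range has $\rho=\infty$. For such data we trade cost against slack in the observations. Section 5 gives planar examples showing that this tradeoff, and the linear dependence on $\rho$ and $\kappa$, cannot be improved. An appendix passes to continuous time.

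Several lines of earlier work are related. Collective graphical models [2] and BirdFlow [3] develop the approach of [1]. With whole birds, our problem is multidimensional assignment with tour costs, which is NP-hard in general even for $T=3$ [4]. Chaining pairwise matchings gives constant ratios when the costs obey the triangle inequality [4, 5]. For squared distances that argument gives $T-1$, the best general bound we know of from earlier methods. The divisible problem is multi-marginal transport with a cyclic cost. Pass and Vargas-Jiménez [6] study the structure of its solutions, and Abdelgalil and Georgiou [7] study how transport around a cycle of Gaussians fails to close. Lavenant [8] shows that a closed curve of measures need not be a superposition of closed curves, and our examples are relatives of his. For squared distances in the plane, no single coupling of all distributions is within a constant factor of optimal on every pair [9], so our bounds cannot come from such a coupling. Closest in spirit is the sharp form of Shnirelman's inequality due to Schiffer and Zizza [10], which cheaply rearranges a fluid of constant density in a cube of dimension at least three. Here the density changes with time and the metric is arbitrary.

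## 2 Preliminaries

### 2.1 Calendars, Paths and Loops

Let $V$ be a finite set of sites with a metric $d$. A flight from $u$ to $v$ costs $d(u,v)^2$. This is the Gaussian model of [1] with no cutoff on flight length. The normalizing constants of that model contribute a term fixed by the observations, which we omit. We will often use the following consequence of the triangle and Cauchy–Schwarz inequalities:

$$d(v_0,v_m)^2\le m\sum_{i=1}^m d(v_{i-1},v_i)^2. \tag{1}$$

Weeks are numbered modulo $T\ge2$. A *calendar* is a sequence $a=(a_0,\dots,a_{T-1})$ of nonnegative vectors on $V$ with the same total mass. Let $D(a_t,a_{t+1})$ be the minimum cost of transporting $a_t$ to $a_{t+1}$. The optimum of [1] over one full year is

$$\mathrm{Path}(a)=\sum_{t=0}^{T-1}D(a_t,a_{t+1}).$$

A *loop* is a sequence $\mathbf y\in V^T$. Its cost is $\sum_{t=0}^{T-1}d(y_t,y_{t+1})^2$, where $y_T=y_0$. The *fractional loop problem* asks for nonnegative weights on loops, of minimum total cost, such that the loops with $y_t=v$ have weight $a_t(v)$ for every $t$ and $v$. We write $\mathrm{Loop}(a)$ for its value, which is subadditive and positively homogeneous in $a$. For an integer calendar, the *multiple loop problem* requires integer weights and has value $\mathrm{Loop}_{\mathbb N}(a)$. Clearly $\mathrm{Path}\le\mathrm{Loop}\le\mathrm{Loop}_{\mathbb N}$.

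Let $\bar a=\frac1T\sum_ta_t$ be the annual mean. After discarding sites that are never occupied, define

$$\rho(a)=\max_v\frac{\bar a(v)}{\min_ta_t(v)},\qquad \kappa(a)=\max_v\frac{\max_ta_t(v)}{\min_ta_t(v)}.$$

Then $1\le\rho\le\kappa\le\infty$. Both ratios compare a site only with itself, so different sites may have very different abundances. Adding a vector to a calendar means adding it in every week.

### 2.2 Flows on the Cyclic Trellis

The *cyclic trellis* has a node for each site and week, and an edge from every node of week $t$ to every node of week $t+1$ modulo $T$. Transportation plans for the successive weeks form a circulation whose node throughputs are the calendar. We use two standard facts [11]. Every circulation is a nonnegative combination of directed cycles. Also, a feasible flow problem with integer bounds on edges and nodes has an integer optimum. The latter gives a splitting step familiar from edge coloring [12].

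**Lemma 1.** *Let $s\in\mathbb N^V$. An integer circulation with throughput at most $2s$ in each week is the sum of two integer circulations, each with throughput at most $s$.*

*Proof.* Call the circulation $x$. Seek a circulation $y$ with $0\le y\le x$ whose throughput is between $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$ at each node where $x$ has throughput $n$. Since $x/2$ is feasible, so is some integer $y$. Take $y$ and $x-y$. ∎

Both of our constructions first set aside a stationary part of the population. The next lemma shows that the remaining birds can still be moved cheaply. In Euclidean space, estimates of this kind are usually derived from negative Sobolev norms [13]. The proof here needs only the triangle inequality.

**Lemma 2.** *Let $a,b$ be nonnegative vectors of equal mass, and let $0\le\beta\le\theta\min(a,b)$ with $\theta<1$. Then*

$$D(a-\beta,\,b-\beta)\le\frac{1+\theta}{1-\theta}\,D(a,b).$$

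*Proof.* Let $x$ be an optimal plan from $a$ to $b$. We join the flights $e=(u,v)$ with $x(e)>0$ into chains. A chain starts with $e$ with weight $x_0(e)=x(e)(1-\beta(u)/a(u))$. After $e=(u,v)$, it continues with $e'=(v,w)$ with probability

$$Q(e,e')=\frac{\beta(v)}{b(v)}\cdot\frac{x(e')}{a(v)},$$

and it stops with probability $1-\beta(v)/b(v)$. The rows of $Q$ sum to at most $\theta$, and

$$(xQ)(e')=x(e')\,\beta(v)/a(v)\le\theta x(e').$$

Thus $x=x_0+xQ=\sum_{j\ge0}x_0Q^j$, so each flight $e$ is used with total weight $x(e)$. It follows that the chains start at $a-\beta$ and stop at $b-\beta$.

Replace each chain by one direct flight. By the triangle inequality, the resulting plan costs at most

$$\sum_ex(e)d(e)^2+\sum_{j\ge1}\sum_{e,e'}x(e)Q^j(e,e')\cdot2d(e)d(e').$$

Both marginals of $x(e)Q^j(e,e')$ are at most $\theta^jx$. Since $2d(e)d(e')\le d(e)^2+d(e')^2$, the cost is at most $(1+2\sum_{j\ge1}\theta^j)D(a,b)$. ∎

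## 3 Multiple Loop Problem

### 3.1 Flying Home in One Week

We first record what the chaining method of [4, 5] gives for squared distances.

**Proposition 3.** *Every calendar satisfies $\mathrm{Loop}\le(T-1)\,\mathrm{Path}$. For integer calendars, the same bound holds for $\mathrm{Loop}_{\mathbb N}$.*

*Proof.* Discard the most expensive of the $T$ optimal plans. Join the others into paths, of total cost $E\le(1-1/T)\,\mathrm{Path}$. By (1), closing these paths costs at most $(T-1)E$ more. ∎

### 3.2 Rearranging a Population Without Changing Its Counts

To do better, we will undo a year's displacement inside a population whose counts never change. This requires keeping track of individuals.

A *perch* is a place for one bird and is located at a site. The *occupancy* of a set of perches is its vector of counts by site. A *routing* of length $P\ge1$ is a sequence of bijections $f_t:S_t\to S_{t+1}$, for $0\le t<P$, between sets of perches. Its cost is the total cost of its flights, and its *outcome* is the composition $f_{P-1}\cdots f_0$. We may *relabel* any $S_t$, replacing it by another set with the same occupancy through a site-preserving bijection. This does not change the cost.

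A routing is *balanced* if $S_P=S_0$. Its flights then form an integer circulation on the cyclic trellis with $P$ weeks. Conversely, an integer circulation can be realized as a balanced routing on any sets $S_0,\dots,S_P=S_0$ with the right occupancies. If the outcome is the identity, every bird flies a loop.

Fix $s\in\mathbb N^V$ and a set $R$ of perches with occupancy $4s$. A permutation of $R$ is *$(m,E)$-steady* if it is a product of at most $m$ permutations of $R$ with total cost at most $E$. Inversion preserves these parameters, and composition adds them. A site-preserving factor is free, since it can be merged with a neighboring factor. A permutation of a subset of $R$ is extended by the identity.

The following observation lets us hide the flights of a routing:

> **Complements.** Let $f:S\to S'$ be a bijection between subsets of $R'$. If the occupancies of $S$ and $S'$ sum to at most that of $R'$, there is a bijection $R'\setminus S\to R'\setminus S'$ with the same cost as $f$.

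Indeed, for each flight of $f$ from $u$ to $v$, send a bird of $R'\setminus S$ from $v$ to $u$, and leave the others at their sites. The hypothesis supplies enough birds, and the resulting occupancy is that of $R'\setminus S'$.

A complement displaces other birds. We restore them by running it backward, as in reversible computation [14].

**Lemma 4.** *Suppose a routing of length $P$, cost $E$ and occupancy at most $s$ has outcome $\varphi:S\to S'$, where $S,S'\subseteq R$ are disjoint. Then the involution $\iota$ that exchanges each $x\in S$ with $\varphi(x)$ is $(2P,4E)$-steady.*

*Proof.* The set $R'=R\setminus S'$ has occupancy at least $3s$. Keep the initial set $S$ and relabel all later sets inside $R'$. The routing now ends at a copy $S''\subseteq R'$ of $S'$. Extend each step by a complement to a permutation of $R'$. The product $U$ is $(P,2E)$-steady and fixes $S'$ pointwise. If $J$ is the site-preserving exchange of $S''$ with $S'$, then $\iota=U^{-1}JU$. ∎

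Exchanges move equally many birds in both directions, whereas a year's displacement may have a net drift. To handle drift, we fold the year in half and recurse.

**Lemma 5.** *Suppose a balanced routing of length $P=2^\ell$, cost $E$ and occupancy at most $s$ starts at $S\subseteq R$. Then its outcome $h$ is $\big((2\ell+1)P,\ (8\ell+1)E\big)$-steady.*

*Proof.* For $\ell=0$, the routing is a single permutation of $S$. Let $\ell\ge1$. Relabel the intermediate sets inside $R$ so that $S_t$ and $S_{t+P/2}$ are disjoint, and put $S'=S_{P/2}$. Let $\varphi:S\to S'$ and $\psi:S'\to S$ be the outcomes of the two halves, so $h=\psi\varphi$ on $S$.

Run both halves simultaneously on the sets $F_t=S_t\cup S_{t+P/2}$, for $0\le t\le P/2$. This *folded* routing is balanced, with length $P/2$, cost $E$ and occupancy at most $2s$. Its outcome $g$ equals $\varphi$ on $S$ and $\psi$ on $S'$. Hence

$$h=g\iota, \tag{2}$$

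where $\iota$ is the exchange along $\varphi$. By Lemma 4, $\iota$ is $(P,4E)$-steady.

By Lemma 1, the flights of the folded routing split into two integer circulations of throughput at most $s$. Partition each $F_t$ accordingly, using the same partition for $F_{P/2}=F_0$. We obtain two balanced routings of length $P/2$ and occupancy at most $s$, whose costs sum to $E$. Call their outcomes $h_1$ and $h_2$.

The split may change which arrival at a site is joined to which departure, so $h_1h_2$ need not equal $g$. However, the folded routing and the union of the two new routings occupy the same sets $F_t$. Choose complements $R\setminus F_t\to R\setminus F_{t+1}$ for the folded routing, and use them for both. If $\gamma$ is the outcome of the complements, then $g\gamma$ and $h_1h_2\gamma$ are each $(P/2,2E)$-steady. By (2),

$$h=(g\gamma)\,(h_1h_2\gamma)^{-1}\,h_1h_2\,\iota.$$

By induction, $h_1h_2$ is $((2\ell-1)P,(8\ell-7)E)$-steady. The other three factors add at most $2P$ steps and cost at most $8E$. ∎

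### 3.3 Closing the Paths

We can now bring the migrants home in batches. While a batch is being rearranged, resident birds fly in its place.

**Theorem 6.** *Let $N$ be an integer calendar of $M$ birds in which every site has at least five birds in every week. Then*

$$\mathrm{Loop}_{\mathbb N}(N)\le C\,\kappa(N)\,(\log_2T)^2\,\mathrm{Path}(N)$$

*for an absolute constant $C$. Such loops can be found in time polynomial in $M$ and $T$.*

*Proof.* Put $r(v)=\min_tN_t(v)$ and $s=\lfloor r/5\rfloor$. Then $4s\le\frac45r$ and $r\le9s$. Set aside a set $R$ of *resident* perches with occupancy $4s$. By Lemma 2,

$$\mathrm{Path}(N-4s)\le9\,\mathrm{Path}(N).$$

Let $K$ be the power of two with $9\kappa\le K<18\kappa$. If $T<2K$, Proposition 3 proves the theorem. Otherwise put $W=\lfloor T/(2K)\rfloor\ge T/(4K)$.

An optimal integer circulation for $N-4s$ has throughput at most $\kappa r\le Ks$. Repeated use of Lemma 1 splits it into $K$ *batches*, each with throughput at most $s$. Realize each batch as a balanced routing on its own perches, outside $R$. These routings run all year. We will only permute the occupants of $R$ and swap birds that share a site, so the weekly counts remain exactly $N$.

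Give the $i$th batch the interval from week $\alpha=2(i-1)W$ to week $\alpha+2W$. Write $B_t$ for its perches and $E_i$ for its cost. Let $\varphi:B_\alpha\to B_{\alpha+W}$ be its outcome over the first half of this interval. Let $\psi:B_{\alpha+W}\to B_\alpha$ be its outcome over the rest of the cyclic year.

Choose disjoint copies $S,S'\subseteq R$ of $B_\alpha,B_{\alpha+W}$, and transfer $\varphi$ and $\psi$ to these copies. Let $h=\psi\varphi$ on $S$, and let $\iota$ be the exchange along $\varphi$. The permutation $\iota h^{-1}$ acts as $\psi^{-1}$ on $S$ and as $\varphi^{-1}$ on $S'$. Use the following schedule.

1. In week $\alpha$, swap the occupants of $B_\alpha$ and $S$.
2. During the next $W$ transitions, apply $\iota h^{-1}$ to $R$.
3. In week $\alpha+W$, swap the occupants of $B_{\alpha+W}$ and $S'$.
4. During the next $W$ transitions, apply $\iota$ to $R$.

A resident of $S$ is carried along $\varphi$ by the batch and is returned by step 4. A resident of $S'$ is moved by $\varphi^{-1}$ in step 2 and is also returned by step 4. Both permutations fix the other residents. Thus all residents are home before the next batch's interval begins.

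For the birds of the batch, write $\psi=\psi_1\psi_2$, where $\psi_1$ covers weeks $0$ to $\alpha$ and $\psi_2$ covers weeks $\alpha+W$ to $T$. Their outcome over the year is $\psi_2\psi^{-1}\psi_1$, the identity. So every bird flies a loop.

It remains to fit steps 2 and 4 into $W$ transitions each. Put $\ell=\lceil\log_2T\rceil$. Read the batch's routing from week $\alpha$, and pad it with identity steps to length $2^\ell<2T$. By Lemmas 4 and 5, each of $\iota h^{-1}$ and $\iota$ is a product of at most $(4\ell+3)T$ permutations of $R$. Their combined cost is at most $(8\ell+9)E_i$. Merge consecutive factors into $W$ groups of at most $4K(4\ell+3)$ factors. By (1), this multiplies the cost by at most the group size. Summing over the batches, the total cost is at most

$$9\big(1+4K(4\ell+3)(8\ell+9)\big)\,\mathrm{Path}(N).$$

The construction uses polynomially many flow computations and permutations of at most $M$ perches. ∎

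Since $\mathrm{Path}\le\mathrm{Loop}_{\mathbb N}$, this is also an approximation algorithm for the multiple loop problem on these calendars. Section 5 shows that the factor $\kappa$ is needed. We do not know whether the logarithms are.

## 4 Fractional Loop Problem

When paths are divisible, the logarithms disappear and $\kappa$ can be replaced by $\rho$. Let each bird follow the optimal flow for most of the year, and then retrace its route at $k$ times the speed. If the departures are staggered evenly, the returning birds are spread evenly along the routes at all times. Their distribution is then a fixed multiple of the annual mean.

**Lemma 7.** *For every calendar $a$ and every integer $k\ge1$,*

$$\mathrm{Loop}(a+\bar a/k)\le(k+1)\,\mathrm{Path}(a).$$

*Proof.* Decompose an optimal circulation into cycles. By subadditivity and homogeneity, it suffices to treat one cycle of unit weight, with calendar $a$ and cost $E$, and to show that

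$$\mathrm{Loop}(kTa+T\bar a)\le kT(k+1)E.$$

The cycle is a sequence of sites $(z_j)_{j\in\mathbb Z}$ with some period $LT$, where $z_j$ is visited in week $j\bmod T$. Call $j$ a *position*, and call the pair $(j,j+1)$ *link $j$*. In week $t$, the calendar $kTa+T\bar a$ places one bird at every position modulo $LT$, and $kT$ more at each position $j\equiv t\pmod T$.

We move the birds without changing their order along the cycle. This is a monotone coupling of the kind used for transport on a circle [15], with its shift chosen to cancel the annual drift. Define

$$G_t(j)=j+kt+kT\left\lfloor\frac{j-t}{T}\right\rfloor.$$

Writing $[j\equiv t]$ for the indicator of congruence modulo $T$, we have

$$G_t(j)-G_t(j-1)=1+kT\,[j\equiv t], \tag{3}$$

$$G_{t+1}(j)-G_t(j)=k-kT\,[j\equiv t]. \tag{4}$$

In week $t$, put bird $i\in\mathbb Z$ at the position $j$ with $G_t(j-1)<i\le G_t(j)$. Increasing $i$ by $(k+1)LT$ increases its position by $LT$, so we may index the birds modulo $(k+1)LT$. By (3), the counts are correct. Since $G_{t+T}=G_t$, every bird flies a loop.

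Bird $i$ is at a position at most $j$ exactly when $i\le G_t(j)$. By (4), link $j$ is therefore crossed forward by $k(T-1)$ birds in the week $t\equiv j$, and backward by $k$ birds in each other week. Adjacent links are never crossed forward in the same week, so a forward flight crosses just one link. A backward flight crosses at most $k$ links, because (3) and (4) give

$$G_{t+1}(j-k)\le G_t(j-k)+k\le G_t(j).$$

By (1), the total cost is at most $k(T-1)E+k\cdot k(T-1)E\le kT(k+1)E$. ∎

To match the observations exactly, we subtract the returning birds before applying the lemma.

**Theorem 8.** *Every calendar $q$ with $\rho=\rho(q)<\infty$, on any finite metric space and with any number of weeks, satisfies*

$$\mathrm{Loop}(q)\le6\rho\,\mathrm{Path}(q).$$

*Proof.* Since $\rho\ge1$, there is an integer $m$ with $2\rho\le m\le3\rho$. Put $a=q-\bar q/m$. Then $\bar a=(m-1)\bar q/m$, so $q=a+\bar a/(m-1)$. Also $\bar q/m\le(\rho/m)q_t$ for every $t$. Lemma 7, followed by Lemma 2 with $\theta=\rho/m$, gives

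$$\mathrm{Loop}(q)\le m\,\mathrm{Path}(a)\le\frac{m(m+\rho)}{m-\rho}\,\mathrm{Path}(q).$$

The last coefficient is at most $6\rho$ because $(m-2\rho)(m-3\rho)\le0$. ∎

### 4.1 Trading Slack for Fidelity

Since the weekly distributions are estimates, Sheldon et al. allow the reconstruction to deviate from them. A small deviation makes the price independent of $T$ for all observations.

**Theorem 9.** *Let $q$ be any calendar of unit mass, and let $k\ge1$ be an integer. There is a calendar $q'$ of unit mass, within total variation distance $1/(k+1)$ of $q$ in every week, with*

$$\mathrm{Loop}(q')\le k\,\mathrm{Path}(q).$$

*Proof.* Take $q'=(kq+\bar q)/(k+1)=\frac{k}{k+1}(q+\bar q/k)$ and apply Lemma 7. ∎

The calendar $q'$ uses only sites that the species occupies at some time of year. It may use them out of season, so it need not satisfy the additional sitewise cap on slack used in the demonstration of [1].

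## 5 A Ring-Shaped Flyway

One family of examples gives all of our lower bounds. Let $V$ consist of $n$ equally spaced points on a circle in the plane, with neighbors at distance one and $n$ a multiple of $T$. Number the sites modulo $n$ and fix a width $1\le b<T$. In week $t$, the *flocks* occupy the sites $j$ with $(j-t)\bmod T<b$.

Each flock advances one site per week and ends the year where the next flock began. When $n$ is large, a bird that comes home must either make a long flight or fall back across the gap between two flocks.

**Lemma 10.** *Fix $T$, $b$ and $0<\eta<1$. For all sufficiently large $n$, every calendar $q$ of unit mass with at most $\varepsilon$ of its mass outside the flocks in each week satisfies*

$$\mathrm{Loop}(q)\ge(1-\eta)\left(\frac{(T-b+1)^2}{\varepsilon T+1}-T\right).$$

*Proof.* Take $n>T^2$ so large that sites $i\le T$ steps apart have squared distance at least $(1-\eta)i^2$. We claim that a loop spending $\tau$ weeks outside the flocks costs at least

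$$(1-\eta)\left(\frac{(T-b+1)^2}{\tau+1}-T\right). \tag{5}$$

This expression is convex and decreasing in $\tau$, and the mean of $\tau$ is at most $\varepsilon T$. So the claim implies the lemma.

If $\tau=T$, then (5) is negative. Otherwise, write each flight as a signed number of steps $\delta_t$ with $|\delta_t|\le n/2$. If some $|\delta_t|\ge T$, that flight alone costs at least $(1-\eta)T^2$, which suffices. In the remaining case $|\sum_t\delta_t|<n$, so closure forces $\sum_t\delta_t=0$. The loop then lifts to a closed sequence of integers $y_t$, and its cost is at least

$$(1-\eta)\sum_t\delta_t^2=(1-\eta)\Big(\sum_t(1-\delta_t)^2-T\Big).$$

The relative position $y_t-t$ decreases by $1-\delta_t$ in week $t$, and by $T$ over the year. The bird is in a flock exactly when its relative position lies in an interval $[mT,mT+b-1]$ with $m\in\mathbb Z$. Start the year in such a week. Between some two successive such weeks the index $m$ must decrease, so the relative position drops by at least $T-b+1$. This takes at most $\tau+1$ flights, and Cauchy–Schwarz gives (5). ∎

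**Theorem 11.** *Let $0<\eta<1$. There are calendars in the Euclidean plane with the following properties.*

*(a) For every $T\ge2$ and $\rho>1$, there is a calendar with $\rho(q)=\rho$ and*

$$\frac{\mathrm{Loop}(q)}{\mathrm{Path}(q)}\ge(1-\eta)\left(\frac1\rho+\frac1{T-1}\right)^{-1}.$$

*(b) For every integer $k\ge1$ and all sufficiently large $T$, there is a calendar $q$ of unit mass such that every $q'$ within total variation distance $1/(k+1)$ in each week has $\mathrm{Loop}(q')\ge(1-\eta)k\,\mathrm{Path}(q)>0$.*

*(c) For every even $T$ and integer $\kappa\ge2$, there is an integer calendar $N$ with at least five birds at every site in every week, $\kappa(N)=\kappa$, and*

$$\frac{\mathrm{Loop}_{\mathbb N}(N)}{\mathrm{Path}(N)}\ge(1-\eta)\left(\frac{\min(\kappa,T)}8-1\right).$$

*Proof.* (a) Take $b=1$. Spread mass $1/\rho$ uniformly over $V$, and mass $1-1/\rho$ uniformly over the flocks. The annual mean is uniform, so $\rho(q)=\rho$. Advancing the second part by one site per week shows that $\mathrm{Path}(q)\le(1-1/\rho)T$. Lemma 10 applies with $\varepsilon T=(T-1)/\rho$ and gives

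$$\mathrm{Loop}(q)\ge(1-\eta)\,\frac{T(T-1)(1-1/\rho)}{(T-1)/\rho+1}.$$

Dividing proves the claim.

(b) Take $b=1$ and spread all the mass uniformly over the flocks, so $0<\mathrm{Path}(q)\le T$. Apply Lemma 10 to $q'$ with $\varepsilon=1/(k+1)$ and with $\eta/2$ in place of $\eta$. The claim follows because $T/(\varepsilon T+1)-1\to k$ as $T\to\infty$.

(c) Take $b=T/2$. Put $5\kappa$ birds at each flock site and five at every other site. Advancing every bird costs $T$ per bird per year. Apply Lemma 10 to the normalized calendar, with $\varepsilon=1/(\kappa+1)$, and use $\varepsilon+1/T\le2/\min(\kappa,T)$. ∎

By part (a), the worst price for divisible paths, given $T$ and $\rho$, is within a factor of seven of the upper bound $\min(6\rho,T-1)$. Letting $\rho\to\infty$ shows that the constant $T-1$ in Proposition 3 is exact.

## A Continuous Space and Time

Theorem 8 depends on neither the number of sites nor the number of weeks, so it survives refinement of both. For a continuous closed curve $\gamma$, from $\mathbb R/\mathbb Z$ to a metric space, put

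$$\mathcal E_m(\gamma)=2^m\sum_{j=0}^{2^m-1}d\big(\gamma(j2^{-m}),\gamma((j+1)2^{-m})\big)^2.$$

By (1), $\mathcal E_m$ is nondecreasing in $m$. Its limit $\mathcal E$ is the *energy* of the curve. For curves of probability measures we use the quadratic Wasserstein distance $\sqrt D$.

Lisini [16] shows that a curve of measures with finite energy is the family of marginals of a random curve with the same expected energy. Even if the curve of measures is closed, the random curve cannot always be chosen closed [8]. Bounded seasonal variation removes this obstruction.

**Corollary 12.** *Let $X$ be a compact metric space, and let $(\mu_t)_{t\in\mathbb R/\mathbb Z}$ be a continuous curve of probability measures on $X$ with finite energy. Suppose $\mu_t\le\kappa\mu_{t'}$ for all $t,t'$. Then there is a random continuous closed curve $\gamma$ with $\gamma(t)\sim\mu_t$ for all $t$, and*

$$\mathbb E\,\mathcal E(\gamma)\le6\kappa\,\mathcal E(\mu).$$

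*Proof.* Fix $m$, and push the measures $\mu_{j2^{-m}}$ forward to a finite net of $X$ by a common measurable nearest-point map. The resulting calendar has $\rho\le\kappa$. Apply Theorem 8 and let the mesh tend to zero. A weak subsequential limit couples the original $2^m$ measures with $\mathbb E\,\mathcal E_m\le6\kappa\mathcal E(\mu)$.

Extend each such coupling to all dyadic times by making its paths piecewise constant. A countable power of $X$ is compact and metrizable, so a subsequence of these laws converges weakly as $m\to\infty$. The limit has the correct marginal at every dyadic time. Each $\mathcal E_j$ is continuous and is at most $\mathcal E_m$ for $m\ge j$, so the limit satisfies $\mathbb E\,\mathcal E_j\le6\kappa\mathcal E(\mu)$ for every $j$. Monotone convergence gives the same bound for $\mathcal E$.

By (1), a path of finite energy is $\frac12$-Hölder on the dyadic points of the circle. It therefore extends to a continuous closed curve. Continuity gives the correct marginals at all remaining times. ∎
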